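# VECTOR VARIATIONAL INEQUALITY PROBLEMS WITH DISCONTINUOUS ALMOST PSEUDOMONOTONE SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued mappings whose pseudomonotonicity may fail on a nowhere dense subset of every line segment. They include the weakly $C(x)$-L-pseudomonotone mappings of Lee & Kang. For such mappings, with norm compact values on a weakly compact convex set and under a closedness condition on the cones, we solve the Minty problem without any continuity of the mapping. Under a sign condition we also solve the generalized vector variational inequality problem. For a fixed cone and compact values, this removes hemicontinuity from the theorem of Lee & Kang, apart from the inequality at the solution point itself. For moving cones we show that their statement is false, and we prove corrected versions. Finally, our theorem remains true with "countable" in place of "nowhere dense" if and only if the continuum hypothesis fails.

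*2020 Mathematics Subject Classification.* 47H05, 49J40, 03E50.

*Key words and phrases.* Almost pseudomonotone, $C(x)$-L-pseudomonotone, Minty-type lemma, vector variational inequality, KKM mapping, continuum hypothesis.

## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Banach spaces, $L(X,Y)$ is the space of bounded linear operators, and $K\subset X$ is nonempty, convex and weakly compact. The mapping $T:K\to2^{L(X,Y)}$ has nonempty values. Each $C(x)$, $x\in K$, is a closed convex cone in $Y$ with nonempty interior and $C(x)\ne Y$. We put $W(x)=Y\setminus(-\operatorname{int}C(x))$ and write $Gr(W)$ for the graph of $W$. In the notation $\operatorname{seg}[x,y)$, $\operatorname{seg}(x,y)$ for segments, a round bracket excludes the endpoint.

Vector variational inequalities go back to Giannessi [6]. Konnov & Yao [9] and Lin, Yang & Yao [12] solved the following problem for hemicontinuous mappings of pseudomonotone type.

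**(GVVIP).** Find $y\in K$ such that, for every $x\in K$, some $t\in T(y)$ satisfies
$$\langle t,x-y\rangle\notin-\operatorname{int}C(y).$$

Lee & Kang [11] required the pseudomonotonicity implication only near one end of each segment, and posed a stronger problem.

**(LGVVIP).** Find $y\in K$ such that every $x\in K\setminus\{y\}$ admits a point $z\in\operatorname{seg}[x,y)$ with the following property: for every $w\in\operatorname{seg}[z,y]$, some $t\in T(w)$ satisfies
$$\langle t,x-w\rangle\notin-\operatorname{int}C(w).$$

We write **(LGVVIP)$_0$** for the same problem with $w\in\operatorname{seg}[z,y)$. A point solves (LGVVIP) exactly when it solves both (LGVVIP)$_0$ and (GVVIP). The main result [11, Theorems 4.3 and 4.4] asserts that (LGVVIP) is solvable when $X$ is reflexive, $Gr(W)$ is weakly closed, and $T$ is hemicontinuous and weakly or generalized $C(x)$-L-pseudomonotone.

Pseudomonotonicity has been relaxed in two other ways that are close to our subject. Daniilidis & Hadjisavvas [3] and, in the scalar case, Aussel & Hadjisavvas [1] treated quasimonotone mappings, for which a weaker implication holds at *all* pairs of points. Luc [14] and Lin, Yang, Ansari & Kassay [13] assumed pseudomonotonicity on a segment-dense set, and László [10] studied vector equilibrium problems with hypotheses on a self-segment-dense set. There the dense set is fixed, and continuity assumptions serve to pass to its closure.

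In this paper the implication may fail on a nowhere dense subset of each segment. These exceptional sets may depend on the segment in an arbitrary way. We obtain the following results.

1. For norm compact values, and under a closedness condition on the cones, a Minty solution exists with no continuity or measurability of $T$. For a fixed cone it solves (LGVVIP)$_0$ with $z=x$, and under a sign condition it solves (LGVVIP). A local form of the conclusion holds if $T$ is only quasimonotone at some or all points (Theorem 4.2).
2. For moving cones, [11, Theorems 4.3 and 4.4] fail even for a continuous single-valued mapping on $[0,1]$ (Example 4.5). Theorem 4.2 gives two corrections. One keeps the definition of [11] and yields (GVVIP). The other tests $T(x)$ against its own cone $C(x)$ and yields (LGVVIP).
3. The exceptional sets of an L-pseudomonotone mapping are both nowhere dense and countable. The first property suffices for our theorem. The sufficiency of the second is equivalent to $2^{\aleph_0}>\aleph_1$ (Theorem 5.2).

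Compactness of the values is assumed in [12] but not in the statements of [11]. We use it to make the Minty sets closed, and we dispense with it only for the stronger notion in [11, Definition 2.1(2)] (Corollary 4.4).

The difficulty lies in the KKM property. The usual argument needs a point of a simplex which is non-exceptional for all vertices at once, and smallness of the exceptional sets does not by itself provide one. Indeed, under the continuum hypothesis the plane is a union of three sets, each meeting every line through a suitable point in a finite set (Komjáth [8]; see also Schmerl [16]). We therefore treat two vertices at a time and replace them by a single new vertex.

## 2. ALMOST PSEUDOMONOTONE SET-VALUED MAPPINGS

When $T(x)$ is compared with $T(u)$, one must choose the cone against which $T(x)$ is tested. We denote it by $P(x,u)$ and treat two conventions together:
$$\text{(I)}\quad P(x,u)=C(u),\qquad\qquad\text{(II)}\quad P(x,u)=C(x).$$
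Convention (I) is that of [9, 11, 12]. The two agree when $C$ is constant. Put
$$\begin{aligned}
D(x,u)&=\{d\in X:\langle t,d\rangle\in-\operatorname{int}P(x,u)\text{ for all }t\in T(x)\},\\
D_0(x)&=\{d\in X:\langle t,d\rangle\in-C(x)\text{ for all }t\in T(x)\},\\
A(x)&=\{w\in K:x-w\in D(x,w)\},
\end{aligned}$$
and $D(x)=D(x,x)$. The sets $D(x,u)$ and $D_0(x)$ are closed under addition and under multiplication by positive numbers. Moreover,
$$0\notin D(x,u),\qquad x\notin A(x),\qquad D(x)+D_0(x)\subset D(x).\tag{2.1}$$
A point $y$ solves (GVVIP) exactly when $x-y\notin D(y)$ for all $x\in K$. For distinct $x,y\in K$, define the *exceptional set*
$$E(x,y)=\{w\in\operatorname{seg}(x,y)\cap A(x):x-w\notin D(w)\}.$$

**Definition 2.1.** Let $x\in K$.

(1) $T$ is *weakly L-pseudomonotone at $x$* if, for every $y\in K\setminus\{x\}$, there is $z\in\operatorname{seg}[x,y)$ with $E(x,y)\cap\operatorname{seg}[z,y)=\emptyset$.

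(2) $T$ is *almost pseudomonotone at $x$* if, for every $y\in K\setminus\{x\}$, the set $E(x,y)$ is nowhere dense in $\operatorname{seg}(x,y)$.

(3) $T$ is *weakly quasimonotone at $x$* if $x-w\in D_0(w)$ for every $w\in A(x)$.

Under (I), property (1) at all points is the contrapositive form of weak $C(x)$-L-pseudomonotonicity [11, Definition 2.1(4)]. It is also generalized $C(x)$-L-pseudomonotonicity [11, Definition 2.1(6)], where, as usual, we read the existence of $t'\in T(w)$ as part of the premise.

**Lemma 2.2.** *If $T$ is weakly L-pseudomonotone at $x$, then every $E(x,y)$ is nowhere dense and countable.*

*Proof.* For $v\in\operatorname{seg}(x,y)$ we have $E(x,v)=E(x,y)\cap\operatorname{seg}(x,v)$. Hence $v$ is an endpoint of an open interval which lies on the side of $x$ and misses $E(x,y)$. Thus $E(x,y)$ is nowhere dense. The intervals belonging to distinct points of $E(x,y)$ are disjoint, so this set is countable. □

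**Definition 2.3.** Condition **(H)** means that, for each $x\in K$, the set $T(x)$ is norm compact and one of the following holds for
$$W_x=\{(u,\zeta)\in K\times Y:\zeta\notin-\operatorname{int}P(x,u)\}.$$

(H1) $W_x$ is weakly closed.

(H2) Every $t\in T(x)$ is completely continuous, and $W_x$ is closed for the product of the weak topology of $X$ and the norm topology of $Y$.

Condition **(S)** means that, whenever $x,y\in K$ and $x-y\in D(y)$, there are points $w\in\operatorname{seg}(x,y)$ arbitrarily near $y$ with $x-y\in D(w,y)\cap D(w)$.

Under (I), condition (H1) is the weak closedness of $Gr(W)$. Under (II) we have $W_x=K\times W(x)$, so (H) places no restriction on how $T(x)$ and $C(x)$ vary with $x$. The use of complete continuity follows [3]. For single-valued scalar problems, (S) is the upper sign-continuity of Hadjisavvas [7].

As in [11], $T$ is *hemicontinuous* if it is upper semicontinuous along segments, with the weak topology on $L(X,Y)$.

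**Lemma 2.4.** *If $Gr(W)$ is weakly closed and $T$ is hemicontinuous with norm compact values, then (S) holds under either convention.*

*Proof.* Let $d=x-y\in D(y)$. The compact set $\{y\}\times\langle T(y),d\rangle$ misses $Gr(W)$. By the tube lemma, there are a weak neighbourhood $V$ of $y$ in $K$ and a weakly open set $O\supset\langle T(y),d\rangle$ such that $O\subset-\operatorname{int}C(u)$ for all $u\in V$.

The set $\{t:\langle t,d\rangle\in O\}$ is weakly open and contains $T(y)$. So every $w\in\operatorname{seg}(x,y)$ near $y$ satisfies $w\in V$ and $\langle T(w),d\rangle\subset O$. Hence $d\in D(w,y)\cap D(w)$. □

**Example 2.5.** Let $K$ be the closed unit disc in $X=Y=\mathbb R^2$, and let $C(x)=\mathbb R^2_+$. Let $\Delta\subset[0,1]$ be the middle-thirds Cantor set and $N=\Delta\times\mathbb R$. Let $T(w)$ be the identity for $w\notin N$, and the operator $B(d_1,d_2)=(2d_1-d_2,\,2d_2-d_1)$ for $w\in N$.

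Each $D(w)$ lies in the open negative quadrant, with equality off $N$. A line with direction in that quadrant meets $N$ in a nowhere dense set. Hence $T$ is almost pseudomonotone at every point and satisfies (H) and (S). It is not hemicontinuous.

Take $y=(1/9,1/3)$ and $x=-y$. Since $B(-1,-3)=(1,-5)$, every $w\in N\cap\operatorname{seg}(x,y)$ satisfies $w\in A(x)$ and $x-w\notin D_0(w)$. These points accumulate at $y$. So $T$ is neither weakly L-pseudomonotone nor weakly quasimonotone at $x$.

## 3. MINTY-TYPE LEMMAS

We call $y\in K$ a *Minty solution* if $y\notin A(x)$ for all $x\in K$. Explicitly, for every $x\in K$ some $t\in T(x)$ satisfies $\langle t,x-y\rangle\notin-\operatorname{int}P(x,y)$.

**Lemma 3.1.** *Adopt convention (II). Every Minty solution solves (LGVVIP)$_0$ with $z=x$. Conversely, if $T$ is almost pseudomonotone at every point, then every solution of (LGVVIP)$_0$ is a Minty solution.*

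*Proof.* Let $y$ be a Minty solution and $w\in\operatorname{seg}(x,y)$. Then $w-y\notin D(w)$. As $x-w$ is a positive multiple of $w-y$, we get $x-w\notin D(w)$. For $w=x$ this holds by (2.1).

Conversely, let $y\in A(x)$. Then $\operatorname{seg}(x,y)\subset A(x)$. Every $\operatorname{seg}(z,y)$ with $z\in\operatorname{seg}[x,y)$ contains a point $w\notin E(x,y)$, and there $x-w\in D(w)$. So $y$ does not solve (LGVVIP)$_0$. □

The remaining lemmas hold under either convention.

**Lemma 3.2.** *Assume (H) and let $x\in K$. The set*
$$\{(u,d)\in K\times(K-K):d\in D(x,u)\}$$
*is relatively weakly open. In particular, $A(x)$ is weakly open in $K$.*

*Proof.* Let $(u_\alpha,d_\alpha)$ be a net in the complement converging weakly to $(u,d)$. Choose $t_\alpha\in T(x)$ with $(u_\alpha,\langle t_\alpha,d_\alpha\rangle)\in W_x$. Passing to a subnet, assume that $t_\alpha\to t\in T(x)$ in norm. Since $K-K$ is bounded, $\|\langle t_\alpha-t,d_\alpha\rangle\|\to0$.

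Also $\langle t,d_\alpha\rangle\to\langle t,d\rangle$ weakly. In case (H2), the set $t(K-K)$ is norm compact by the Eberlein–Šmulian theorem, so this convergence is in norm. In both cases $(u,\langle t,d\rangle)\in W_x$, whence $d\notin D(x,u)$. □

The next lemma is an elementary category form of an argument of Sierpiński [17].

**Lemma 3.3.** *Let $I,J$ be nonempty open intervals. Let $H_b\subset I$ $(b\in J)$ and $V_a\subset J$ $(a\in I)$ be nowhere dense. Then some $(a,b)\in I\times J$ satisfies $a\notin H_b$ and $b\notin V_a$.*

*Proof.* Let $Q$ be a countable dense subset of $J$. By Baire's theorem there is $a\in I\setminus\bigcup_{b\in Q}H_b$. Now take $b\in Q\setminus V_a$. □

A finite set $\{x_0,\dots,x_n\}\subset K$ is called an *obstruction* if
$$co\{x_0,\dots,x_n\}\cap\bigcap_{i=0}^nA(x_i)\ne\emptyset,$$
where $co$ denotes the convex hull. The following lemma is the main step.

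**Lemma 3.4.** *Assume (H), and suppose that at each point of $K$ the mapping $T$ is almost pseudomonotone or weakly quasimonotone. If $\{x_0,\dots,x_n\}$ is an obstruction of least cardinality, then $T$ is almost pseudomonotone at none of its points.*

*Proof.* Put $U=\bigcap_iA(x_i)$, which is weakly open in $K$ by Lemma 3.2. Choose a convex combination $y=\sum_i\lambda_ix_i\in U$. By minimality all $\lambda_i$ are positive, and $n\ge1$ by (2.1). Suppose that $T$ is almost pseudomonotone at $x_0$. After renumbering $x_1,\dots,x_n$, one of three cases occurs.

(i) *$T$ is weakly quasimonotone at $x_1,\dots,x_n$.* We have $y\in\operatorname{seg}(x_0,q)$ for some $q\in co\{x_1,\dots,x_n\}$, and $q\neq x_0$ because $y\ne x_0$. The set $U$ contains an open interval of this segment. Choose $w$ in that interval and outside $E(x_0,q)$.

Then $x_0-w\in D(w)$. Also $x_i-w\in D_0(w)$ for $i\ge1$, so $q-w\in D_0(w)$. A positive combination of $x_0-w$ and $q-w$ is zero, contrary to (2.1).

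(ii) *$T$ is almost pseudomonotone at $x_1$, and $n=1$.* The set $U$ contains an open interval of $\operatorname{seg}(x_0,x_1)$. Choose $w$ in it and outside $E(x_0,x_1)\cup E(x_1,x_0)$. Both $x_0-w$ and $x_1-w$ lie in $D(w)$. Hence $0\in D(w)$, contrary to (2.1).

(iii) *$T$ is almost pseudomonotone at $x_1$, and $n\ge2$.* Put $\lambda=\sum_{i\ge2}\lambda_i$ and $q=\lambda^{-1}\sum_{i\ge2}\lambda_ix_i$. For $a,b>0$ let
$$w(a,b)=\frac{ax_0+bx_1+q}{a+b+1}\in K.$$
Since $y=w(\lambda_0/\lambda,\lambda_1/\lambda)$, there are nonempty open intervals $I,J\subset(0,\infty)$ with $w(I\times J)\subset U$.

Fix $b\in J$ and put $q_b=(bx_1+q)/(b+1)$. Then
$$w(a,b)=q_b+\frac{a}{a+b+1}\,(x_0-q_b).\tag{3.1}$$
Here $q_b\ne x_0$, because $x_0\notin U$. Thus $a\mapsto w(a,b)$ is a diffeomorphism of $(0,\infty)$ onto $\operatorname{seg}(x_0,q_b)$. It maps
$$H_b=\{a\in I:x_0-w(a,b)\notin D(w(a,b))\}$$
into $E(x_0,q_b)$, so $H_b$ is nowhere dense. By symmetry, so is each set
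$$V_a=\{b\in J:x_1-w(a,b)\notin D(w(a,b))\},\qquad a\in I.$$
Lemma 3.3 gives a point $w=w(a,b)\in U$ with $x_0-w\in D(w)$ and $x_1-w\in D(w)$. Therefore
$$w-q=a(x_0-w)+b(x_1-w)\in D(w,w).$$

Put $v=w+s(q-w)$ with $0<s<1$. For small $s$ we have $v\in U$ and, by Lemma 3.2, $w-q\in D(w,v)$. Since $w-v=s(w-q)$, it follows that $v\in A(w)$. Consequently
$$v\in co\{w,x_2,\dots,x_n\}\cap A(w)\cap\bigcap_{i=2}^nA(x_i).$$
So $\{w,x_2,\dots,x_n\}$ is an obstruction with at most $n$ points, contrary to minimality. □

## 4. EXISTENCE RESULTS

We use the following form of Fan's theorem.

**Theorem 4.1** (Fan [5]). *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $G(x)\subset K$ be closed for each $x\in K$. If $co\,F\subset\bigcup_{x\in F}G(x)$ for every finite $F\subset K$, then $\bigcap_{x\in K}G(x)\ne\emptyset$.*

We now state our main result. The alternative between a global and a local Minty solution is an idea of Aussel & Hadjisavvas [1].

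**Theorem 4.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space, and assume (H) under convention (I) or (II). Suppose that at each point of $K$ the mapping $T$ is almost pseudomonotone or weakly quasimonotone. Then there is $y\in K$ with one of the following properties:*

(a) *$y$ is a Minty solution;*

(b) *$y$ has a weak neighbourhood $U$ in $K$ such that $\langle t,v-y\rangle\in C(v)$ for all $v\in U$ and $t\in T(v)$.*

*Moreover:*

(1) *If $T$ is almost pseudomonotone at every point, then $y$ can be chosen to satisfy (a).*

(2) *Under (II), and in particular for a constant cone, $y$ solves (LGVVIP)$_0$.*

(3) *If (S) holds, then $y$ solves (GVVIP). Under (II) it then solves (LGVVIP).*

*Proof.* Suppose first that there is no obstruction. The weakly closed sets $G(x)=K\setminus A(x)$ then satisfy the hypothesis of Theorem 4.1. Any point of their intersection satisfies (a).

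Otherwise take an obstruction $\{x_0,\dots,x_n\}$ of least cardinality. By Lemma 3.4, $T$ is almost pseudomonotone at none of the $x_i$. So this case does not occur under the hypothesis of (1), and in general $T$ is weakly quasimonotone at each $x_i$. Let $U=\bigcap_iA(x_i)$ and $y\in U\cap co\{x_0,\dots,x_n\}$. For $v\in U$, all the vectors $x_i-v$ lie in $D_0(v)$. Hence $y-v\in D_0(v)$, which is (b).

By (2.1), property (b) implies
$$v-y\notin D(v)\quad\text{for all }v\in U.\tag{4.1}$$

Assertion (2) follows from Lemma 3.1 in case (a). In case (b), given $x\ne y$, choose $z\in\operatorname{seg}(x,y)$ with $\operatorname{seg}[z,y)\subset U$. Then (4.1) gives $x-w\notin D(w)$ for every $w\in\operatorname{seg}[z,y)$.

For (3), suppose that $x-y\in D(y)$ for some $x\in K$. By (S) there are points $w\in\operatorname{seg}(x,y)$ arbitrarily near $y$ with $w-y\in D(w,y)\cap D(w)$. The first membership says that $y\in A(w)$, which excludes (a). The second contradicts (4.1), which excludes (b). Thus $y$ solves (GVVIP), and the last assertion follows from (2). □

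When $T$ is weakly quasimonotone at every point, the proof reduces to the argument of [1]. In particular, Theorem 4.2 contains the single-valued case of their existence theorem on weakly compact convex sets. For the mappings of Lee & Kang we obtain the following.

**Corollary 4.3.** *Let $Gr(W)$ be weakly closed. Let $T$ have norm compact values and be weakly or generalized $C(x)$-L-pseudomonotone. Then there is $y\in K$ such that, for every $x\in K$,*
$$\langle t,x-y\rangle\notin-\operatorname{int}C(y)\quad\text{for some }t\in T(x).\tag{4.2}$$
*If $C$ is constant, $y$ solves (LGVVIP)$_0$ with $z=x$. If $T$ is hemicontinuous, $y$ solves (GVVIP). If both conditions hold, $y$ solves (LGVVIP).*

*Proof.* Apply Theorem 4.2 under (I), together with Lemmas 2.2, 2.4 and 3.1. □

This contains the existence theorem of Lin, Yang & Yao [12] quoted as [11, Theorem 4.7]. Since (4.2) needs no continuity, we may also pass to arbitrary selections.

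**Corollary 4.4.** *Let $Gr(W)$ be weakly closed, and let $T$ have arbitrary nonempty values. Suppose that $T$ is $C(x)$-L-pseudomonotone in the sense of [11, Definition 2.1(2)]: for distinct $x,y\in K$ there is $z\in\operatorname{seg}[x,y)$ such that*
$$\langle t,x-w\rangle\in-\operatorname{int}C(w)\ \Longrightarrow\ \langle t',x-w\rangle\in-\operatorname{int}C(w)$$
*for all $w\in\operatorname{seg}[z,y)$, $t\in T(x)$ and $t'\in T(w)$. Then all conclusions of Corollary 4.3 hold.*

*Proof.* Corollary 4.3 applies to any single-valued selection of $T$. This gives (4.2) and the assertion on (LGVVIP)$_0$.

Let $T$ be hemicontinuous, and suppose that $x-y\in D(y)$ for some $x\in K$. The set $-\operatorname{int}C(y)$ is weakly open. Hence $\langle T(w),w-y\rangle\subset-\operatorname{int}C(y)$ for $w\in\operatorname{seg}(x,y)$ near $y$, contrary to (4.2). □

The restriction to (II) in Theorem 4.2(2) cannot be removed. The next example satisfies every hypothesis of [11, Theorems 4.3 and 4.4].

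**Example 4.5.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=[0,1]$ and
$$C(u)=\{(p,q):q\ge up,\ p\ge-uq\}.$$
These cones are pointed, and their interiors are given by the strict inequalities. So $Gr(W)$ is closed.

Let $\delta(s)$ be the distance from $s$ to the Cantor set $\Delta$. Call a component $(a,b)$ of $K\setminus\Delta$ of length $3^{-k}$ an *even* or *odd gap*, according to the parity of $k$. Identifying $L(X,Y)$ with $\mathbb R^2$, put
$$T(s)=\begin{cases}0,&s\in\Delta,\\ \delta(s)\,(1,b),&s\text{ in an even gap }(a,b),\\ \delta(s)\,(a,-1),&s\text{ in an odd gap }(a,b).\end{cases}$$
The mapping $T$ is continuous, since it is continuous on each gap and $\|T(s)\|\le\sqrt2\,\delta(s)$. Substitution shows that, for $s,u\in K$,
$$\begin{aligned}
T(s)\in\operatorname{int}C(u)&\iff s\text{ lies in an even gap }(a,b)\text{ with }u<b,\\
T(s)\in-\operatorname{int}C(u)&\iff s\text{ lies in an odd gap }(a,b)\text{ with }u>a.
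\end{aligned}\tag{4.3}$$

Suppose that $(x-w)T(x)\in-\operatorname{int}C(w)$. If $x>w$, then $x$ lies in an odd gap with $a<w<x$. If $x<w$, then $x$ lies in an even gap with $x<w<b$. In both cases $w$ lies in the same gap as $x$, and (4.3) gives $(x-w)T(w)\in-\operatorname{int}C(w)$. Thus $T$ is $C(x)$-pseudomonotone, and under (I) all its exceptional sets are empty.

By (4.3), $1-w\in D(w)$ on odd gaps and $0-w\in D(w)$ on even gaps. So $y$ fails to solve (LGVVIP)$_0$ if points of odd gaps accumulate at $y$ from the right, or points of even gaps accumulate at $y$ from the left.

This covers every $y\notin\Delta$. A point $y\in\Delta$ is a limit of points of $\Delta$ from at least one side. Every neighbourhood of a point of $\Delta$ contains gaps of both parities, so both parities accumulate at $y$ from that side. Hence neither (LGVVIP)$_0$ nor (LGVVIP) has a solution.

## 5. THE SIZE OF THE EXCEPTIONAL SETS

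We now ask whether other small sets can replace the nowhere dense ones. By the *countable*, *meagre* or *null version* of Theorem 4.2 we mean the statement obtained by putting that word in place of "nowhere dense" in Definition 2.1(2). Category and Lebesgue measure are taken on the segment.

Each of these three classes is closed under subsets and is preserved by the diffeomorphisms (3.1). In each class, two members cannot cover an interval. The only other property of nowhere dense sets used in the proof of Theorem 4.2 is Lemma 3.3. Hence **a version holds as soon as the conclusion of Lemma 3.3 holds for the sets $H_b$ and $V_a$ in the proof of Lemma 3.4.**

In the next example we colour each point by the first line through it. This device goes back to Sierpiński [17]; see Erdős, Jackson & Mauldin [4] for general partitions of lines.

**Example 5.1.** Let $K$ be the closed unit disc in $X=Y=\mathbb R^2$, and let $C(x)=\mathbb R^2_+$. For $j=0,1,2$, let $u_j$ be the unit vector with argument $2\pi j/3$. Let $\Gamma_j$ be the open cone of nonzero vectors making an angle less than $\pi/6$ with $u_j$. Choose an invertible linear map $B_j$ taking $\Gamma_j$ onto $-\operatorname{int}\mathbb R^2_+$.

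Say that a line has *type $j$* if it has a direction vector in $\Gamma_j$. The six cones $\pm\Gamma_j$ are disjoint, so a line has at most one type. Enumerate the lines having a type, without repetition, as $\ell_\alpha$, $\alpha<2^{\aleph_0}$.

For $\|w\|<1$, let $j(w)$ be the type of the first $\ell_\alpha$ containing $w$. For $\|w\|=1$, choose $j(w)$ with $u_{j(w)}\cdot w<0$. Put $T(w)=B_{j(w)}$. Then (H) holds and $D(w)=\Gamma_{j(w)}$.

If $w\in\ell_\alpha\cap K$ and $j(w)$ is not the type of $\ell_\alpha$, then $w$ lies on the unit circle or on an earlier line. There are fewer than $2^{\aleph_0}$ such points. This has three consequences.

(i) Every $E(x,y)$ has cardinality less than $2^{\aleph_0}$. Indeed, it is empty unless $x-y\in\Gamma_{j(x)}$. In that case the line through $x$ and $y$ has type $j(x)$, and $j(w)\ne j(x)$ for all $w\in E(x,y)$.

(ii) If $x-y\in D(y)$, then every subinterval of $\operatorname{seg}(x,y)$ contains a point $w$ with $j(w)=j(y)$, so that $x-y\in D(w)$. Thus (S) holds.

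(iii) For each $y\in K$, the point $x=y+\varepsilon u_{j(y)}$ lies in $K$ for small $\varepsilon>0$, and $x-y\in D(y)$. So (GVVIP) has no solution. By (ii), neither has (LGVVIP)$_0$.

In particular, "nowhere dense" cannot be weakened to "having empty interior" in Theorem 4.2.

**Theorem 5.2.** *The following are equivalent in ZFC:*

(a) $2^{\aleph_0}>\aleph_1$.

(b) *The countable version of Theorem 4.2 holds.*

(c) *On the closed unit disc of $\mathbb R^2$, with the constant cone $\mathbb R^2_+$, (GVVIP) is solvable for every single-valued $T$ which satisfies (S) and has only countable exceptional sets.*

*Proof.* (a)$\Rightarrow$(b). Let all $H_b$ and $V_a$ be countable. Choose $Q\subset J$ of cardinality $\aleph_1$. The set $\bigcup_{b\in Q}H_b$ has cardinality at most $\aleph_1$, so it omits some $a\in I$. Since $V_a$ is countable, there is $b\in Q\setminus V_a$. This is the conclusion of Lemma 3.3.

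(b)$\Rightarrow$(c). Condition (H) is automatic here, so assertion (3) of the theorem applies.

(c)$\Rightarrow$(a). If $2^{\aleph_0}=\aleph_1$, the exceptional sets in Example 5.1 are countable, and (c) fails. □

**Corollary 5.3.** *If ZFC is consistent, then each of the meagre and null versions of Theorem 4.2 is independent of ZFC.*

*Proof.* Both versions fail under the continuum hypothesis, by Example 5.1.

Let $\mathcal I$ be the ideal of meagre sets or of null sets. Let $\operatorname{non}(\mathcal I)$ be the least cardinality of a set of reals outside $\mathcal I$, and $\operatorname{cov}(\mathcal I)$ the least number of members of $\mathcal I$ covering $\mathbb R$. Both cardinals are unchanged if $\mathbb R$ is replaced by an open interval.

Suppose that $\operatorname{non}(\mathcal I)<\operatorname{cov}(\mathcal I)$. Choose $Q\subset J$ with $Q\notin\mathcal I$ and $|Q|=\operatorname{non}(\mathcal I)$. Then there are $a\in I\setminus\bigcup_{b\in Q}H_b$ and $b\in Q\setminus V_a$, so the corresponding version holds. The assumed inequality holds for meagre sets in the Cohen model and for null sets in the random model; see Bartoszyński & Judah [2]. □

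The independence disappears for measurable data.

**Theorem 5.4.** *Suppose that $\{w\in K\cap F:x-w\in D(w)\}$ is a Borel set for every $x\in K$ and every finite-dimensional affine subspace $F$ of $X$. For such data, the meagre version and the null version of Theorem 4.2 both hold in ZFC.*

*Proof.* In case (iii) of Lemma 3.4, the sets $\{(a,b):a\in H_b\}$ and $\{(a,b):b\in V_a\}$ are now Borel. In the meagre version both are meagre, by the converse of the Kuratowski–Ulam theorem for sets with the Baire property. In the null version both are null, by Fubini's theorem. (For these theorems see Oxtoby [15, Chapters 14 and 15].) In either case the two sets do not cover $I\times J$. □

**Remark 5.5.** For single-valued mappings, $Y=\mathbb R^2$ in Example 5.1 cannot be replaced by $Y=\mathbb R$ with the cone $\mathbb R_+$. Suppose that such a scalar mapping has only exceptional sets of cardinality less than $2^{\aleph_0}$. If $w\in A(x)$ and $x-w\notin D_0(w)$, then $\operatorname{seg}(x,w)\subset A(x)\cap A(w)$. A point $v$ of this segment outside $E(x,w)\cup E(w,x)$ would satisfy $0\in D(v)$. Hence the mapping is weakly quasimonotone at every point, and Theorem 4.2 applies to it.
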